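# Matching Exact $k$-Nearest Neighbor Change-point Detection at a Comparable Sample Size Is as Hard as Exact Neighbor Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph-based change-point tests spend most of their time building a graph. Approximate nearest neighbor graphs are much cheaper than exact ones and lose little power in simulations. We ask whether a fast test of any kind can keep that power for all distributions. For fixed $k$, consider the max-type edge-count scan on the exact Euclidean $k$-nearest neighbor ($k$-NN) graph of $n$ observations. Suppose that another test uses $o(n\log n)$ observations and has power a constant above its level against every change that the scan detects with probability $0.99$. We prove that such a test can run in subquadratic time if and only if exact $k$-NN graphs can be computed in subquadratic time. Under the randomized Strong Exponential Time Hypothesis (SETH), it needs time $n^{2-o(1)}$, already in dimension $200\log n$. It still needs time $n^{3/2-o(1)}$ if it may ignore all changes whose graphs violate the usual conditions for a Gaussian limit. We also allow any number $N\ge n$ of observations, with $0.99$ replaced by $0.9$ and 5% trimmed from each end of the scan. Under non-uniform SETH, the time $T$ then satisfies $TN^3\ge n^{5-o(1)}$, so $T\ge n^{5/4-o(1)}$ however much data is available. All bounds are worst-case over distributions.

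## I. Introduction

Long sequences of high-dimensional measurements call for change-point tests that are fast and assume little about the data. Given independent observations $\mathbf y_1,\dots,\mathbf y_n$, the task is to test
$$H_0:\ \mathbf y_t\sim F_0\ \text{ for all } t$$
against
$$H_1:\ \mathbf y_t\sim F_0\ \text{ for } t\le\tau,\qquad \mathbf y_t\sim F_1\ne F_0\ \text{ for } t>\tau .$$
Graph-based methods [1], [2] count the edges of a similarity graph on each side of a candidate change-point. Common choices are the $k$-NN graph and the $k$-MST, the union of $k$ successive edge-disjoint minimum spanning trees. Building either from all pairwise distances takes quadratic time. Liu and Chen [3] used a directed approximate $k$-NN graph to obtain a nearly linear-time test, and its simulated power was close to that of the $k$-MST test. This raises the question of whether some approximate graph, or some other fast method, is always about as powerful as the exact graph.

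The power of exact nearest neighbor tests has been studied in parametric families, in fixed dimension [4], [5] and in growing dimension [6]. For kernel two-sample tests, fast methods retain optimal detection rates under tail conditions [7] or in low dimension [8]. Reference [9] showed that a $kd$-tree search without backtracking rarely finds the nearest neighbor in high dimension. This does not by itself imply a loss of power, since a test has no need to find the correct neighbors.

The same gap separates our question from known computational lower bounds. Under SETH [10], closest pair problems need nearly quadratic time [11]–[13], and so do several kernel computations at high accuracy [14]. These results concern computing a prescribed quantity on a worst-case input. A test may compute anything, and it only has to work on random samples. For this reason, lower bounds for statistical problems usually rest on average-case assumptions [15], and in learning theory there are formal obstacles to using worst-case ones [16]. The closest result we know is that of Blanc, Koch, Strassle and Tan [17], who derived time–sample trade-offs from NP-hardness for specially designed learning problems. We know of no earlier lower bound from a worst-case assumption for matching the power of a standard nonparametric test.

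In this paper, we show that any fast test that keeps up with the exact scan at a comparable sample size can be turned into a fast algorithm for exact nearest neighbors. Section II makes the comparison precise. Section III gives the reduction, an equivalence, and a quadratic lower bound under SETH. Section IV gives weaker lower bounds for tests with much more data and for graphs without large hubs. The proofs are in Supplement A.

## II. The Exact Scan and Its Competitors

Fix $k\ge1$, a level $\alpha\in(0,1)$ and a trimming fraction $u_0\in(0,1/2)$. Put $n_0=\lceil u_0n\rceil$ and $n_1=n-n_0$. Let $G$ be the directed $k$-NN graph or the $k$-MST under the Euclidean distance, with ties broken by a uniformly random ranking of the observations.

Let $R_1(t)$ count the edges with both ends at most $t$, and let $R_2(t)$ count those with both ends greater than $t$. Following [2], [3], define
$$R_w(t)=\frac{n-t-1}{n-2}R_1(t)+\frac{t-1}{n-2}R_2(t),\qquad R_{\rm diff}(t)=R_1(t)-R_2(t).$$
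We write $\mathsf{pr}$, $\mathsf E$ and $\mathsf{var}$ for probability, expectation and variance under a uniformly random reordering of the observations. Standardizing by $\mathsf E$ and $\mathsf{var}$ gives $Z_w(t)$ and $Z_{\rm diff}(t)$, each taken to be zero if its variance vanishes. Let
$$M(t)=\max\big(Z_w(t),\,|Z_{\rm diff}(t)|\big).$$
The *exact scan* rejects when the permutation $p$-value of $\max_{n_0\le t\le n_1}M(t)$ is at most $\alpha$. Its power for $\tau=\lfloor n/2\rfloor$ is denoted by $\mathrm{pow}_n(F_0,F_1)$.

Observations lie in $\mathbb Z^d$ and have entries of at most $\kappa$ bits. Algorithms are randomized and run on a random-access machine. The notation $O^*(\cdot)$ hides factors polynomial in $d$, $\kappa$ and the logarithm of the input size. *Subquadratic* means $O^*(n^\gamma)$ for some $\gamma<2$. Logarithms are natural, and $[m]=\{1,\dots,m\}$.

**Definition 1.** Consider an algorithm that receives $n$ and a sequence of $N=N(n)\ge n$ independent observations, the first $\lfloor N/2\rfloor$ from $F_0$ and the rest from $F_1$. It is a *$\beta$-competitor* of the exact scan if there are constants $\alpha'\ge0$ and $\eta>0$ such that, for all large $n$ and all $d,\kappa,F_0,F_1$:

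- **(C1)** it rejects with probability at most $\alpha'$ if $F_0=F_1$;
- **(C2)** it rejects with probability at least $\alpha'+\eta$ if $\mathrm{pow}_n(F_0,F_1)\ge\beta$.

We assume that $N(n)$ is computable in polylogarithmic time. The worst-case running time is written $O^*(T(n))$, where $T(n)\ge N(n)$.

This is a weak requirement. A competitor knows where the change would occur and need not use a graph. Power $0.06$ at level $0.05$ is enough.

SETH states that for every $\varepsilon>0$ there is a clause width for which no bounded-error algorithm decides satisfiability of CNF formulas with $\nu$ variables in time $O(2^{(1-\varepsilon)\nu})$. *Non-uniform SETH* states the same for algorithms that also receive an advice string depending only on $\nu$, whose length counts toward the time.

## III. From a Fast Test to Exact Neighbors

An *instance* consists of two lists of integer vectors, $(\mathbf a_i)$ and $(\mathbf b_j)$. A *hit* is a pair $(i,j)$ with $\langle\mathbf a_i,\mathbf b_j\rangle>0$.

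**Theorem 1.** *Let $\beta<1$ and $\gamma\ge1$. Suppose that the exact scan on the $k$-NN graph, or on the $k$-MST, has a $\beta$-competitor with $N=o(n\log n)$ and running time $O^*(n^\gamma)$. Then:*

*(a) in any instance with lists of length $m$, a hit can be found, if there is one, in time $O^*(m^{\gamma+o(1)})$ with error probability at most $1/m$;*

*(b) the exact directed $k$-NN graph of any $n$ points, with any ranking for ties, can be computed in time $O^*(n^{1+\gamma/2+o(1)})$ with error probability at most $1/n$.*

Theorem 1 uses no complexity assumption. Its proof is in Supplement A.4, and the next theorem is derived from it in Supplement A.5.

**Theorem 2.** *Let $\alpha<\beta<1$.*

*(a) The exact $k$-NN scan has a subquadratic $\beta$-competitor with $N=o(n\log n)$ if and only if exact $k$-NN graphs can be computed in subquadratic time with error probability at most $1/n$.*

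*(b) Under SETH, neither the $k$-NN scan nor the $k$-MST scan has such a competitor. This holds even if (C1) and (C2) are required only for $d\le200\log n$ and $\kappa\le\log^2n$.*

**Remark 1.** Take any subquadratic test of level $\alpha$ on $n$ observations, such as a validly calibrated scan on an approximate graph. Under SETH, for infinitely many $n$ there is a change against which the exact scan has power at least $0.99$ and this test has power below $\alpha+0.01$. The exponent 2 is optimal, since both exact graphs can be built in time $O^*(n^2)$.

The proof has two ideas. First, a vertex joined to all other vertices contributes a constant to $R_w(t)$. If nearly all observations have the same $k$ nearest neighbors, the scan is therefore sensitive to a handful of exceptional edges. This is an extreme form of the high-dimensional pattern described in [3], [18]. We build a change in which the exceptional edges come from the hit of a given instance.

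Second, we cannot sample from this change without knowing the hit. We instead run the competitor on homogeneous sequences, which we can sample, and recover the hit from its false alarms. The three lemmas below carry out this plan.

### A. The critical value

**Lemma 1.** *For all large $n$, every loopless graph $G$ and every $c>0$,*
$$\mathsf{pr}\Big(\max_{n_0\le t\le n_1}M(t)\ge c\Big)\le\frac{2}{u_0^4c^2}.$$

Thus the exact scan rejects whenever its statistic exceeds a constant that depends only on $\alpha$ and $u_0$. The proof is in Supplement A.1.

### B. A change that encodes a hit

Let $L=L_n\to\infty$ and $q=q_n$ be integers with $L\le\log n$ and $1\le q\le n^{1/3}$. Put
$$K=qL^5,\quad m_a=\Big\lceil\frac n{qL^3}\Big\rceil,\quad m_b=\Big\lceil\frac n{L^3}\Big\rceil,\quad h=\lceil L^{1/4}\rceil,\quad p=\lceil96\log n\rceil .$$
Take $K$ instances, called *blocks*, each with lists of lengths $m_a$ and $m_b$. In block $g$, append $(g,g^2,1)$ to every $\mathbf a$-vector and $d4^\kappa(2g,-1,-g^2)$ to every $\mathbf b$-vector. This subtracts $d4^\kappa(g-g')^2$ from inner products between blocks $g$ and $g'$. Hits within a block are unchanged, and there are none across blocks.

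Let $\Gamma\ge n$ be an integer bound on the norms of these vectors that depends only on $n,d,\kappa$ and has $O(\kappa+\log(dn))$ bits. Put $\Lambda=\Gamma^2(p+1)$. The *base law* $F$ generates an observation as follows.

- With probability $h/n$, output a *hub* $(\mathbf 0,\mathbf 0,\mathbf 0,z)$, with $z$ uniform on $[n]$.
- Otherwise, choose one of the $2K$ lists, an index in that list, and $\mathbf s\in\{\pm1\}^p$, all uniformly. A vector $\mathbf a$ gives the *inner point* $(\mathbf a,\Gamma\mathbf s,\mathbf 0,0)$. A vector $\mathbf b$ gives the *outer point* $\Lambda(\mathbf b,\mathbf 0,\Gamma\mathbf s,0)$.

The dimension is $d+2p+4$.

Suppose now that every block has exactly one hit, and call its two indices the *witnesses*. To *tilt* a list of length $m$ means to replace the index drawn from it by its witness with probability $1/m$. We use two changes.

- In the *paired change*, $F_0$ tilts both lists of every odd block, and $F_1$ tilts both lists of every even block.
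- In the *one-list change*, $F_0$ tilts every $\mathbf b$-list, and $F_1=F$.

**Lemma 2.** *For both graphs, and uniformly over blocks with exactly one hit each, $\mathrm{pow}_n\ge1-o(1)$ for the paired change and $\mathrm{pow}_n\ge1-u_0-o(1)$ for the one-list change.*

The proof is in Supplement A.2.

### C. Recovering the hit from false alarms

Let $I_1,\dots,I_J$ be independent, each equal to $0$ with probability $1-\theta$ and otherwise uniform on $[m]$. Call this law $Q_0$. For $i\in[m]$, let $Q_i$ be the law obtained by replacing each nonzero $I_t$ with $i$, independently with probability $w$. For a randomized procedure $\Phi(I_1,\dots,I_J)\in\{0,1\}$, put
$$\delta_i=\mathbb E_{Q_i}\Phi-\mathbb E_{Q_0}\Phi .$$

**Lemma 3.** *Let $V\ge\exp(J\theta w^2m)$ and $0<\delta\le1$. From $O(V\delta^{-2}\log m)$ runs of $\Phi$ under $Q_0$, one can compute a list of at most $9V/\delta^2$ indices that, with probability at least $3/4$, contains every $i$ with $\delta_i\ge\delta$. Each run needs $O(J+m)$ further arithmetic operations.*

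The proof, in Supplement A.3, reweights each run for all $m$ alternatives at once. The bound on the list size is the Bessel-type argument familiar from the Goldreich–Levin algorithm [19]. The idea that a small simulated sample has some chance of resembling one from an unknown target also appears in [17].

## IV. More Data and Smaller Hubs

### A. Competitors with more observations

A fast test might make up for a loss of power by reading a much longer sequence. The next theorem limits this exchange.

**Theorem 3.** *Assume non-uniform SETH, and let $\beta<1-u_0$ and $\varepsilon>0$. No $\beta$-competitor of the $k$-NN scan or the $k$-MST scan satisfies*
$$T(n)\,N(n)^3=O(n^{5-\varepsilon}).$$
*In particular, no such competitor with $N=n^{1+o(1)}$ is subquadratic, and none has $T=O(n^{5/4-\varepsilon})$, whatever its number of observations.*

The proof is in Supplement A.6. Reweighting the whole sample is now too costly. We spread the change over many different instances and reweight only one of them. Solved copies of the others are supplied as advice, chosen by a minimax argument of the kind used for hard-core distributions [20].

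### B. Graphs without large hubs

The graphs in Lemma 2 have hubs of degree close to $n$, which the limit theory of [3] excludes. A polynomial lower bound remains without them.

Let $D_i$ be the in-degree of vertex $i$. Let $A_e$ be the set of edges sharing a vertex with the edge $e$, and let $B_e=\bigcup_{e'\in A_e}A_{e'}$. Call a directed $k$-NN graph *tame* if
$$\sum_e|A_e||B_e|\le\frac{n^{3/2}}{\sqrt{\log n}}\qquad\text{and}\qquad\sum_iD_i^2-k^2n\ge\frac15\sum_iD_i^2 .$$
Since $A_e\subseteq B_e$, tame graphs satisfy the hypotheses of [3, Theorem 3].

**Theorem 4.** *Assume SETH, and let $\beta<1$ and $\gamma<3/2$. The $k$-NN scan has no $\beta$-competitor with $N=o(n\log n)$ and running time $O^*(n^\gamma)$, even if (C2) is required only for changes whose $k$-NN graph on $n$ observations is tame with probability at least $\beta$.*

Here the signal is carried by $Z_{\rm diff}$. The proof is in Supplement A.7.

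## V. Conclusion

With $o(n\log n)$ observations, a subquadratic test that responds to everything the exact $k$-NN scan detects would give a subquadratic algorithm for the exact graph. Under SETH, the good power of approximate graphs in [3] must therefore depend on properties of the distributions tested. Our hard distributions are specially constructed, and the results do not suggest that approximate graphs do poorly on typical data.

The exponent in Theorem 2 is sharp. We do not know whether those in Theorems 3 and 4 are, or whether Theorem 3 holds under uniform SETH.

## Supplement A: Proofs

Below, "with high probability" means with probability tending to one, uniformly over the instances. Implicit constants may depend on $k$, $u_0$ and $\eta$.

### A.1 Proof of Lemma 1

Let $W_{ij}$ be the number of edges between $i$ and $j$ in either direction, and let $g_i=\sum_jW_{ij}$. Since $R_2(t)=|G|-\sum_{i\le t}g_i+R_1(t)$,
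$$R_{\rm diff}(t)=\sum_{i\le t}g_i-|G|,\qquad R_w(t)=\sum_{i<j\le t}\Big(W_{ij}-\frac{g_i+g_j}{n-2}\Big)+\frac{t-1}{n-2}|G|. \tag{1}$$
The array in parentheses has equal off-diagonal row sums. Subtracting its mean gives an array $f$ with zero row sums, and expanding the square gives
$$\mathsf{var}\,R_w(t)=\frac{t(t-1)(n-t)(n-t-1)}{n(n-1)(n-2)(n-3)}\sum_{i<j}f_{ij}^2 .$$

The quantity $U_t=(R_w(t)-\mathsf ER_w(t))/\binom t2$ is the average of $f$ over pairs among the first $t$ vertices of a random ordering. It is therefore a reverse martingale. Its variance is proportional to $(n-t)(n-t-1)/(t(t-1))$, which decreases in $t$. If $f\ne0$, Doob's inequality gives, for large $n$,
$$\mathsf{pr}\Big(\max_{n_0\le t\le n_1}|Z_w(t)|\ge c\Big)\le\frac{\mathsf{var}\,U_{n_0}}{c^2\,\mathsf{var}\,U_{n_1}}=\frac1{c^2}\Big(\frac{n_1(n_1-1)}{n_0(n_0-1)}\Big)^2\le\frac1{u_0^4c^2}.$$
If $f=0$, then $Z_w=0$. The same argument applies to $t^{-1}\sum_{i\le t}g_i$, whose variance is proportional to $(n-t)/t$. It bounds the corresponding probability for $Z_{\rm diff}$ by $1/(u_0^2c^2)$. ∎

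### A.2 Proof of Lemma 2

*Step 1: distances.* By Hoeffding's inequality, with probability at least $1-n^2e^{-p/32}\ge1-1/n$, all sign vectors of distinct observations satisfy
$$\langle\mathbf s,\mathbf s'\rangle\le p/4. \tag{2}$$
Assume (2). A non-hub $\mathbf y$ ranks the other points $\mathbf y'$ by
$$e(\mathbf y,\mathbf y')=\|\mathbf y-\mathbf y'\|^2-\|\mathbf y\|^2=\|\mathbf y'\|^2-2\langle\mathbf y,\mathbf y'\rangle .$$
Since $p\ge8$, we have the following values.

| $\mathbf y$ | $\mathbf y'$ | $e(\mathbf y,\mathbf y')$ |
|---|---|---|
| inner or outer | hub | $z^2\in[1,\Gamma^2]$ |
| inner | inner | $\ge\Gamma^2(p/2-2)\ge2\Gamma^2$ |
| outer | outer | $\ge\Lambda^2\Gamma^2(p/2-2)\ge2\Gamma^2$ |
| inner | outer | $\ge\Lambda^2\Gamma^2p-2\Lambda\Gamma^2\ge2\Gamma^2$ |
| outer | inner, not a hit | $\ge\Gamma^2p\ge2\Gamma^2$ |
| outer | inner, a hit | $\le\Gamma^2(p+1)-2\Lambda<0$ |

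Distances between hubs are below $n$. Every other pair has positive $e$ in at least one direction, so its distance exceeds $\Gamma\sqrt p>n$.

*Step 2: the rare observations.* An observation is a hub or is made from a witness with probability $O(qL^3/n)$. By Le Cam's Poisson coupling, we may treat these observations, marked by time and type, as a Poisson process. The total variation error is $O(q^2L^6/n)=o(1)$.

In one block, the expected numbers of copies of the two witnesses are $\lambda_a\asymp L^{-2}$ and $\lambda_b\asymp q^{-1}L^{-2}$. Call the block *active* if both witnesses occur. Blocks are active independently, with probabilities that agree up to a factor $1+o(1)$. Moreover,
$$K\lambda_a\lambda_b\asymp L,\qquad K\lambda_a\lambda_b(\lambda_a+\lambda_b)=O(1/L).$$
Hence, with high probability:

- the number $r$ of active blocks is of order $L$, and a fraction $1/2+o(1)$ of them are odd;
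- the $l$th active block has exactly one copy of each witness, at vertices $a_l$ and $b_l$;
- there are between $2^k$ and $2h$ hubs, with distinct values of $z$.

Given the counts and the values of $z$, the times of these observations are independent. The time of a hub, or of an untilted witness, is uniform. A tilted witness falls in the half where it is tilted with probability $2/3+o(1)$, and its time is uniform within each half.

*Step 3: the graph.* Let $o_1,\dots,o_k$ be the hubs with the smallest $z$, in increasing order. By Step 1, hubs point only to hubs in the $k$-NN graph. Every other vertex points to $o_1,\dots,o_k$, except that $b_l$ points to $a_l$ in place of $o_k$.

The $k$-MST has the same edges, apart from those between hubs. To see this, rank the hubs by $z$. Suppose inductively, for $j\le k$, that the first $j-1$ trees consist of the edges from each non-hub to its first $j-1$ neighbors, together with hub edges of rank gap at most $c=2^{j-1}-1$.

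There are at least $2c+2$ hubs, so the unused hub edges of gap greater than $c$ connect them. Hub edges are shorter than all others, so the $j$th tree contains a spanning tree of the hubs. It uses no gap of $2c+2$ or more, because such an edge is the strictly longest side of a triangle of unused edges. It also contains the shortest unused edge at each non-hub, which goes to that vertex's $j$th neighbor. These edges are distinct and number $n-1$ in all, which completes the induction.

*Step 4: the statistic.* Fix $t\in[n_0,n_1]$ and put $v=(t-1)/(n-2)$. Let $\xi_i$ indicate that vertex $i$ occurs by time $t$. An edge $(i,j)$ contributes
$$\psi(i,j)=(\xi_i-v)(\xi_j-v)+v(1-v)\in[0,1]$$
to $R_w(t)$. For every $j$ and every ordering,
$$\sum_{i\ne j}\psi(i,j)=\frac{(t-1)(n-t-1)}{n-2}=:c_t .$$
Compare $G$ with the $k$ full stars centered at $o_1,\dots,o_k$. For every ordering,
$$R_w(t)=kc_t+X(t)+Y(t),\qquad X(t)=\sum_{l=1}^r(\xi_{b_l}-v)(\xi_{a_l}-\xi_{o_k}),$$
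where $Y(t)$ involves only pairs of hubs and $|Y(t)|\le2kh$.

By symmetry, $\mathsf EX(t)=0$. Under a random ordering, any five of the $\xi_i$ are within total variation $O(1/n)$ of independent Bernoulli$(v)$ variables. Hence $\mathsf{var}\,X(t)\le r+O(r^2/n)\le2r$. Whenever $X(t)>4kh$, it follows that
$$Z_w(t)\ge\frac{X(t)-4kh}{\sqrt{2r}+2kh}. \tag{3}$$

For the paired change, take $t=\lfloor n/2\rfloor$. By Step 2 and the law of large numbers, $r^{-1}\sum_l(\xi_{b_l}-v)\to0$ and
$$\frac{X(t)}r\to\frac12\Big(\frac16\cdot\frac23-\frac16\cdot\frac13\Big)=\frac1{36}$$
in probability. For the one-list change, take $t=n_0$. Then
$$\frac{X(t)}r-\frac{u_0}3(u_0-\xi_{o_k})\to0$$
in probability, and $\xi_{o_k}=0$ with probability $1-u_0+o(1)$.

So (3) is at least a constant multiple of $\sqrt L$, with probability $1-o(1)$ in the first case and at least $1-u_0-o(1)$ in the second. Lemma 1 completes the proof. ∎

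### A.3 Proof of Lemma 3

Put $\zeta_{ti}=m\mathbb 1\{I_t=i\}-\mathbb 1\{I_t\ne0\}$. The likelihood ratio of $Q_i$ to $Q_0$ is $\mathcal L_i=\prod_t(1+w\zeta_{ti})$. Under $Q_0$, we have $\mathbb E\zeta_{ti}=0$, $\mathbb E\zeta_{ti}^2=\theta(m-1)$, and $\mathbb E\zeta_{ti}\zeta_{tj}=-\theta$ for $i\ne j$. Therefore
$$\mathbb E\mathcal L_i^2\le V,\qquad \operatorname{Cov}(\mathcal L_i,\mathcal L_j)=(1-\theta w^2)^J-1\le0,\qquad \delta_i=\mathbb E[\Phi(\mathcal L_i-1)]. \tag{4}$$
Let $S=\{i:\delta_i\ge\delta/3\}$. The Cauchy–Schwarz inequality gives
$$|S|\,\delta/3\le\mathbb E\Big[\Phi\sum_{i\in S}(\mathcal L_i-1)\Big]\le\sqrt{|S|V},$$
so $|S|\le9V/\delta^2$.

One run gives the unbiased estimates $\Phi(\mathcal L_i-1)$ of all the $\delta_i$, each with variance at most $V$. They take $O(J+m)$ operations, since $\mathcal L_i$ depends only on how often $0$ and $i$ occur. Take the median of $O(\log m)$ averages of $O(V/\delta^2)$ runs each. With probability at least $3/4$, this estimates every $\delta_i$ to within $\delta/4$. On that event, the indices with estimate at least $2\delta/3$ lie in $S$ and include every $i$ with $\delta_i\ge\delta$. Output them, truncating the list if it is too long. ∎

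In our applications $J$, $m$, $V$ and $1/\delta$ are at most polynomial in $n$, so floating-point arithmetic with polylogarithmic precision suffices.

### A.4 Proof of Theorem 1

*Isolation.* We first reduce to instances with exactly one hit, in the manner of [21]. Choose $e_a$ and $e_b$ uniformly from $[\lceil\log_2m\rceil+1]$. Keep each $\mathbf a$-vector with probability $2^{-e_a}$ and each $\mathbf b$-vector with probability $2^{-e_b}$, and replace the others by zero.

If $x$ objects are each kept with probability $\pi$ and $x\pi\in(1/4,1/2]$, exactly one survives with probability at least $x\pi(1-x\pi)\ge3/16$. Apply this to the $\mathbf a$-vectors that belong to a hit, and then to the partners of the survivor. If there was a hit, exactly one remains with probability at least a constant times $1/\log^2m$.

Proposed hits can be verified, so repetition costs only a polylogarithmic factor. We may thus assume a unique hit $(i^*,j^*)$.

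*Part (a).* Put $n=m\lceil\log m\rceil$, $q=1$ and
$$L=\big\lfloor(n\log n/N)^{1/4}\big\rfloor. \tag{5}$$
Then $L\to\infty$ and $L\le(\log n)^{1/4}$, so $m_a=m_b\ge m$ for large $m$. Pad the lists with zero vectors, and use this instance in all $K$ blocks.

Generate $N$ observations from $F$. Call a time *favored* if it is in the first half and selects an odd block, or is in the second half and selects an even block. Let $I$ be the sequence of indices drawn from $\mathbf a$-lists at favored times, and let $I'$ be the same for $\mathbf b$-lists. Let $\omega$ denote all other choices made in generating the data.

Given $\omega$, the entries of $I$ and $I'$ are independent and uniform. The paired change results from giving $I$ the law $Q_{i^*}$ and $I'$ the law $Q_{j^*}$, with $\theta=1$ and $w=1/m_b$. For either sequence, Lemma 3 applies with
$$V=n^{1/L}\ge\exp(L^3N/n)\ge\exp(N/m_b).$$

By (C1), (C2) and Lemma 2, tilting first $I$ and then $I'$ raises the competitor's rejection probability by at least $\eta$. One of the two steps raises it by at least $\eta/2$.

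Suppose it is the second. Let $\Delta(\omega,I)\le1$ be the increase caused by tilting $I'$, conditional on $(\omega,I)$. When $I$ is tilted, $\Delta$ has mean at least $\eta/2$, so $\Delta\ge\eta/4$ with probability at least $\eta/4$. By Cauchy–Schwarz and (4), this event has probability at least $\eta^2/(16V)$ when $I$ is not tilted.

Now draw $(\omega,I)$ without tilting and hold it fixed. Apply Lemma 3, with $\delta=\eta/4$, to the competitor as a function of $I'$. With probability at least $3\eta^2/(64V)$, the resulting list of $O(V)$ indices contains $j^*$. Checking each candidate against all $\mathbf a$-vectors then finds the hit.

Suppose instead that the first step gives the increase. Conditional on $(\omega,I')$ with $I'$ untilted, tilting $I$ then gives an increase of at least $\eta/4$ with probability at least $\eta/4$. The same procedure works with the two lists exchanged.

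Run both versions $O(V\log m)$ times. The total time is $O^*(V^2n^\gamma)=O^*(m^{\gamma+o(1)})$.

*Part (b).* We use the grouping technique of [22]. Let the points be $\mathbf x_1,\dots,\mathbf x_n$, with distinct ranks $\sigma_j\in\{0,\dots,n-1\}$. For fixed $i$, the keys $n\|\mathbf x_i-\mathbf x_j\|^2+\sigma_j$ are distinct and order the neighbors of $\mathbf x_i$. Given integer thresholds $\rho_i$, such a key is below $\rho_i$ exactly when
$$\mathbf a_j=(\mathbf x_j,\ n\|\mathbf x_j\|^2+\sigma_j,\ 1)\quad\text{and}\quad\mathbf b_i=(2n\mathbf x_i,\ -1,\ \rho_i-n\|\mathbf x_i\|^2)$$
form a hit.

Split both lists into groups of size $\lceil\sqrt n\rceil$. For each pair of groups, call part (a) until it finds no hit. When it finds a hit involving $\mathbf b_i$, record all hits of $\mathbf b_i$ in the current $\mathbf a$-group by direct search, and replace $\mathbf b_i$ by zero for this pair of groups. Once $\mathbf b_i$ has at least $k+1$ recorded hits, replace it by zero for all remaining pairs.

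There are $O(n)$ unsuccessful calls and at most $(k+1)n$ successful ones. Repeat each call enough times to make the overall error negligible. In time $O^*(n^{1+\gamma/2+o(1)})$ we then learn, for every $i$, whether at least $k+1$ keys lie below $\rho_i$, and if so we find at least $k+1$ of them.

A simultaneous binary search over the $\rho_i$ takes $O(\kappa+\log(dn))$ rounds and yields the $k+1$ smallest keys for every $i$. The first $k$ of these with $j\ne i$ are the required neighbors. ∎

### A.5 Proof of Theorem 2

(a) One direction is Theorem 1(b). For the other, fix $0<\varepsilon<(\beta-\alpha)/6$, take $N=n$ and compute the graph. A constant number of random permutations, each taking time $O^*(n)$, estimates the $p$-value to within $\varepsilon$ with probability at least $1-\varepsilon$. Reject if the estimate is at most $\alpha+\varepsilon$. For large $n$, the rejection probability is at most $\alpha+4\varepsilon$ under $H_0$, and at least $\beta-2\varepsilon$ when $\mathrm{pow}_n\ge\beta$.

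(b) We use [13, Theorem 1.14]: under SETH, there is a constant $c$ such that computing the largest inner product between two lists of $m$ integer vectors, of dimension $c^{\log^*m}$ and with $O(\log m)$-bit entries, needs time $m^{2-o(1)}$. The reduction there applies equally to randomized algorithms.

Appending one coordinate for a threshold, and using binary search, reduces this problem to finding hits. On these instances, the proof of Theorem 1(a) calls the competitor only in dimension $2p+o(\log n)\le200\log n$, with $O(\log n)$-bit entries. A subquadratic competitor would therefore contradict SETH. ∎

### A.6 Proof of Theorem 3

We recall the reduction of [11]. Split the $\nu$ variables of a CNF formula of bounded width into two halves. For an assignment to one half, let $\boldsymbol\chi$ be the indicator vector of the clauses that it does not satisfy. Use the vectors $(\boldsymbol\chi,1)$ for the first half and $(-\boldsymbol\chi,1)$ for the second. The hits are exactly the satisfying assignments. After padding, the lists have length $m_0=2^{\lceil\nu/2\rceil}$, and the dimension is a fixed polynomial in $\nu$.

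Suppose that $TN^3=O(n^{5-\varepsilon})$, and put $q=\lceil N/n\rceil$ and $L=\lfloor\log n\rfloor$. Since $T\ge N$, we have $q=O(n^{1/4})$, so Lemma 2 applies. Let $\mathcal X$ be the finite set of instances with list lengths $m_a,m_b$, given $d$ and $\kappa$, and exactly one hit. Then $\log|\mathcal X|=O^*(n)$.

*Hybrids.* Given $K$ blocks from $\mathcal X$, let $F^{(g)}$ tilt the $\mathbf b$-lists of the first $g$ blocks. Let $\pi_g$ be the competitor's rejection probability for the pair $(F^{(g)},F)$. Since $\beta<1-u_0$, Lemma 2 and (C1)–(C2) give $\pi_K-\pi_0\ge\eta$ for large $n$.

A *context* $\sigma$ consists of a position $g\in[K]$ and instances from $\mathcal X$ for all other positions, together with their hits. Let $\Delta_\sigma(x)=\pi_g-\pi_{g-1}$ when $x\in\mathcal X$ is placed in position $g$.

*Advice.* Take any law on $\mathcal X$. Draw all blocks independently from it, and draw $g$ uniformly. Then $\sigma$ is independent of $x$, and telescoping gives $\mathbb E\Delta_\sigma(x)\ge\eta/K$. By the minimax theorem, there is a single law on contexts with
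$$\mathbb E_\sigma\Delta_\sigma(x)\ge\eta/K\qquad\text{for every }x\in\mathcal X .$$
As in [23], Hoeffding's inequality and a union bound over $\mathcal X$ give a list of $O(K^2\log|\mathcal X|)$ contexts over which $\Delta_\sigma(x)$ averages at least $\eta/(2K)$ for every $x$. This list is the advice. It depends only on $n,d,\kappa$ and has length $O^*(K^3n^2)=O^*(n^3)$.

*Finding a hit.* Given $x$, put $J=\lfloor N/2\rfloor$, $\theta=(1-h/n)/(2K)$ and $w=1/m_b$. The procedure $\Phi(I_1,\dots,I_J)$ draws a context from the list, places $x$ in its position $g$, and runs the competitor on the following sequence.

- If $t\le J$ and $I_t=j\ne0$, observation $t$ is an outer point made from the $j$th $\mathbf b$-vector of $x$.
- If $t\le J$ and $I_t=0$, it is drawn from $F^{(g-1)}$, conditioned on not selecting the $\mathbf b$-list of $x$.
- If $t>J$, it is drawn from $F$.

None of this requires the hit $(i^*,j^*)$ of $x$. Under $Q_0$ the first half has law $F^{(g-1)}$, and under $Q_{j^*}$ it has law $F^{(g)}$. Hence $\delta_{j^*}\ge\eta/(2K)$. Also,
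$$J\theta w^2m_b\le\frac N{4Km_b}\le1 .$$
Lemma 3 with $V=e$, followed by a direct check of the $O(K^2)$ candidates, finds the hit in time $O^*(q^2T)$. The isolation step of A.4 extends this to any number of hits, with error probability smaller than any fixed inverse power of $n$.

*Satisfiability.* Take $n=\lceil m_0^{1/4}\rceil$ and cut the two lists into groups of lengths $m_a$ and $m_b$. There are $O^*(m_0^2q/n^2)$ pairs of groups, and the same advice serves all of them. The total time is
$$O^*\big(m_0^2q^3T/n^2+n^3\big)=O^*\big(m_0^{2-\varepsilon/4}+m_0^{3/4}\big).$$
The saving in the exponent does not depend on the clause width, which contradicts non-uniform SETH. ∎

### A.7 Proof of Theorem 4

Suppose that such a competitor exists, with $\gamma\ge1$. Define $L$ by (5), and put
$$\ell=\lceil\log n\rceil^6,\qquad m=\lceil n/\ell\rceil,\qquad m'=\lceil\sqrt{n/\ell}\,\rceil,\qquad P=n^4 .$$
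Take an instance with list lengths $m,m'$ and a unique hit $(i^*,j^*)$. Append the coordinate $i$ to $\mathbf a_i$ and $0$ to each $\mathbf b_j$, so that the $\mathbf a_i$ are distinct and nonzero. Let $\Gamma$ be an integer bound on all norms, and put $\Lambda=P(\Gamma^2+1)$.

*The change.* The law $F$ draws $I\in[3m]$, $j\in[m']$, $x\in[P]$ and $\mathbf s\in\{\pm1\}^p$ uniformly. It outputs:

- the inner point $(P\mathbf a_I,\mathbf 0,x)$ if $I\le m$;
- the *anchor* $(\mathbf 0,\mathbf 0,x)$ if $m<I\le2m$;
- the outer point $(\Lambda\mathbf b_j,\Lambda\Gamma\mathbf s,x)$ otherwise.

Let $F_1=F$. Let $F_0$ replace $I$ by $i^*$ with probability $w=L/(3m\sqrt\ell)$.

*The graph.* A *cluster* is the set of anchors, or the set of copies of one $\mathbf a_i$. With high probability, (2) holds, the values of $x$ are distinct, and no two of them are equally far from a third. By Chernoff bounds, also with high probability:

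- every inner cluster has between $\ell/4$ and $\ell/2$ members;
- the anchors and the outer points each number $(1/3+o(1))n$;
- the number $r$ of copies of $\mathbf b_{j^*}$ is of order $\sqrt{n\ell}$.

Distances within a cluster are below $P$, and distances from a cluster to other points are at least $P$. Each member of a cluster thus points to its $k$ nearest fellow members in $x$, and it receives at most $2k$ edges from them.

For an outer point, subtract $\Lambda^2(\|\mathbf b_j\|^2+\Gamma^2p)$ from its squared distances. For an anchor the result is $(x-x')^2<P^2$. For another outer point it is at least $2\Lambda^2\Gamma^2>P^2$. For an inner point it is
$$P^2\|\mathbf a_i\|^2-2\Lambda P\langle\mathbf a_i,\mathbf b_j\rangle+(x-x')^2,$$
which is negative for the hit and at least $P^2$ otherwise. So each copy of $\mathbf b_{j^*}$ points to the $k$ copies of $\mathbf a_{i^*}$ nearest in $x$, and every other outer point points to its $k$ nearest anchors.

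*Tameness.* Consider a cluster of $c$ members that receives edges from $o$ outer points. An outer point can choose member $i$ only if its $x$ lies between the $k$th members to the left and right of $i$, with an end of $[P]$ replacing a missing member. Let $v_i$ be the probability of this interval.

Up to an error $O(1/P)$, each $v_i$ is a sum of at most $2k$ uniform spacings. Thus $\sum_iv_i=O(1)$, $\mathbb E\sum_iv_i^2=O(1/c)$, and $\max_iv_i=O(\log n/c)$ with high probability. Given the cluster, the in-degree of $i$ from outer points is bounded by a Binomial$(o,v_i)$ variable. Over this cluster, therefore,
$$\mathbb E\sum_iD_i^2=O(c+o+o^2/c),\qquad \max_iD_i=O\big((1+o/c)\log n\big),$$
the latter with high probability. Summing over clusters gives
$$\sum_{i=1}^n(D_i-k)^2=O_P(n). \tag{6}$$
Outer points have in-degree zero, so the sum in (6) is at least $k^2n/4$. It equals $\sum_iD_i^2-k^2n$, which gives the second condition for tameness.

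Next consider a cluster together with its outer points, and let $\Delta$ be the largest degree in this part of the graph. Every vertex is adjacent to $O(1)$ cluster members, and outer points have degree $k$. Hence $|A_e|\le|B_e|=O(\Delta)$ for the edges of this part. The part containing $\mathbf a_{i^*}$ contributes
$$O\big(\sqrt{n\ell}\cdot(n/\ell)\log^2n\big)=O(n^{3/2}/\log n)$$
to $\sum_e|A_e||B_e|$, and all other parts contribute $O(n\log^2n)$. The graph is therefore tame with high probability.

*Power.* Let $\tau=\lfloor n/2\rfloor$. By (1),
$$S:=R_{\rm diff}(\tau)-\mathsf ER_{\rm diff}(\tau)=\sum_{i\le\tau}(D_i-k).$$
Let $C$ and $C'$ count the copies of $\mathbf a_{i^*}$ in the two halves. The difference $C-C'$ has mean $(1+o(1))L\sqrt\ell/6$ and variance $O(\ell)$. Hence $C/(C+C')-1/2$ is at least a constant times $L/\sqrt\ell$ with high probability.

Condition on the unordered sample and on the set of times of these copies. The laws $F_0$ and $F_1$ agree given $I=i^*$, and also given $I\ne i^*$. So the copies are arranged uniformly among their times, and the other observations are arranged uniformly among the remaining times.

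The values $D_i-k$ sum to $kr$ over the copies and to $-kr$ over the rest. The conditional mean of $S$ is therefore
$$kr\Big(\frac C{C+C'}-\frac{\tau-C}{n-C-C'}\Big),$$
where the second fraction is $1/2+O(\ell/n)$. With high probability, this mean is at least a constant times $L\sqrt n$.

By the variance formula for sampling without replacement, both the conditional variance and the permutation variance of $S$ are at most the sum in (6). Thus $Z_{\rm diff}(\tau)\to\infty$ in probability, and Lemma 1 gives $\mathrm{pow}_n\to1$.

*The reduction.* The restricted form of (C2) now applies to this change. Use Lemma 3 on the values of $I$ in the first half of the competitor's sequence, with $3m$ possible values, $\theta=1$ and $\delta=\eta$. We may take $V=\exp(L^2N/n)=n^{o(1)}$.

After isolation and a direct check of the candidates, this solves instances with list lengths $m,m'$ in time $O^*(n^{\gamma+o(1)})$. Here $mm'\ge n^{3/2-o(1)}$. Take $n=m_0$, and cut the satisfiability instance of A.6 into pieces of this size. The total time is $O^*(m_0^{\gamma+1/2+o(1)})$, which contradicts SETH because $\gamma<3/2$. ∎

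## References

[1] H. Chen and N. Zhang, "Graph-based change-point detection," *Ann. Statist.*, vol. 43, 2015.

[2] L. Chu and H. Chen, "Asymptotic distribution-free change-point detection for multivariate and non-Euclidean data," *Ann. Statist.*, vol. 47, 2019.

[3] Y.-W. Liu and H. Chen, "A fast and efficient change-point detection framework based on approximate $k$-nearest neighbor graphs," arXiv:2006.13450, 2020.

[4] B. B. Bhattacharya, "Asymptotic distribution and detection thresholds for two-sample tests based on geometric graphs," *Ann. Statist.*, vol. 48, 2020.

[5] R. R. Kanekar, "Power properties of the two-sample test based on the nearest neighbors graph," arXiv:2504.10719, 2025.

[6] H. Chen, "Dimension changes the scale-signal channel in nearest-neighbor two-sample testing," arXiv:2610.41271, 2026.

[7] C. Domingo-Enrich, R. Dwivedi, and L. Mackey, "Compress then test: Powerful kernel testing in near-linear time," in *Proc. AISTATS*, 2023.

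[8] I. Choi, S. Pandey, and P. Sarkar, "Minimax-optimal kernel two-sample testing in sub-quadratic time," arXiv:2612.05470, 2026.

[9] M. Bazzani and S. Dasgupta, "Performance bounds for nearest neighbor search with k-d trees," arXiv:2605.11313, 2026.

[10] R. Impagliazzo and R. Paturi, "On the complexity of $k$-SAT," *J. Comput. Syst. Sci.*, vol. 62, 2001.

[11] R. Williams, "A new algorithm for optimal 2-constraint satisfaction and its implications," *Theoret. Comput. Sci.*, vol. 348, 2005.

[12] A. Rubinstein, "Hardness of approximate nearest neighbor search," in *Proc. STOC*, 2018.

[13] L. Chen, "On the hardness of approximate and exact (bichromatic) maximum inner product," in *Proc. CCC*, 2018; arXiv:1802.02325.

[14] A. Backurs, P. Indyk, and L. Schmidt, "On the fine-grained complexity of empirical risk minimization: Kernel methods and neural networks," in *Proc. NeurIPS*, 2017.

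[15] Q. Berthet and P. Rigollet, "Complexity theoretic lower bounds for sparse principal component detection," in *Proc. COLT*, 2013.

[16] B. Applebaum, B. Barak, and D. Xiao, "On basing lower-bounds for learning on worst-case assumptions," in *Proc. FOCS*, 2008.

[17] G. Blanc, C. Koch, C. Strassle, and L.-Y. Tan, "Computational-statistical tradeoffs from NP-hardness," arXiv:2507.13222, 2025.

[18] H. Chen and J. H. Friedman, "A new graph-based two-sample test for multivariate and object data," *J. Amer. Statist. Assoc.*, vol. 112, 2017.

[19] O. Goldreich and L. A. Levin, "A hard-core predicate for all one-way functions," in *Proc. STOC*, 1989.

[20] R. Impagliazzo, "Hard-core distributions for somewhat hard problems," in *Proc. FOCS*, 1995.

[21] L. G. Valiant and V. V. Vazirani, "NP is as easy as detecting unique solutions," *Theoret. Comput. Sci.*, vol. 47, 1986.

[22] V. Vassilevska Williams and R. Williams, "Subcubic equivalences between path, matrix, and triangle problems," *J. ACM*, vol. 65, 2018.

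[23] R. J. Lipton and N. E. Young, "Simple strategies for large zero-sum games with applications to complexity theory," in *Proc. STOC*, 1994.
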